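# Packet Delay Minimization in Wireless Powered Networks: A Scalable Online Algorithm With Logarithmically Larger Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a wireless powered network, one access point divides its time between charging the devices and receiving their packets, one at a time. This paper asks whether an online scheduler can keep the weighted average packet delay close to that of an offline scheduler that knows all future traffic. We allow any number of devices, finite batteries, rate adaptation over static uplink channels, and arbitrary arrivals. Batteries start full, and a positive lower bound on packet size is known. When energy is broadcast, we give an $O(\varepsilon^{-6})$-competitive algorithm that uses $1+\varepsilon$ times the bandwidth and charging power of the offline scheduler and $O(\varepsilon^{-1}\log(2D/\varepsilon))$ times its battery capacity. Here $D$ is a dynamic range determined by the total packet weight and by the ratio of recharge time to the shortest possible delay. With energy beamforming and linear harvesting, the ratio grows by at most the number of antennas. The algorithm auctions the channel and sends each winning packet at a priced version of the *wOPT rate* of Shan, Luo, Wu and Shen. Both kinds of extra resource are necessary, even for randomized algorithms. With any constant increase in bandwidth and charging power, a constant ratio requires $\Omega(\log D)$ times the battery, already for one device. With no such increase, the ratio is $\Omega(D^{1/4})$ for two devices, even with batteries larger by a factor of order $\sqrt D$.**

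***Index Terms*—Wireless power transfer, wireless powered communication network, packet delay, online algorithm, competitive ratio, resource augmentation.**

## I. Introduction

Wireless power transfer (WPT) lets an access point supply the energy with which its devices transmit. When energy and data share a band or an antenna, the two operations must take turns [2]. Time spent charging is then time during which every queued packet waits.

Shan, Luo, Wu and Shen [1] studied this conflict for one device. They identified the *wOPT rate*, which minimizes the combined charging and sending time per bit. They also proved that always using this rate is 1.16-competitive for the completion time of the last packet, if the battery starts empty.

Their motivation was time-sensitive traffic, and such traffic calls for a stronger guarantee. A schedule can finish the last packet almost optimally while making most packets wait far too long. Moreover, an access point usually serves many devices. In this paper we therefore minimize the weighted average of the individual packet delays in a whole network. The scheduler must decide 1) when to charge and with which beam, 2) which packet to send, and 3) at what rate.

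There are two challenges. First, a high rate shortens present delays but uses energy that later packets may need more. The offline scheduler knows which burst deserves the battery, and the online scheduler does not.

Second, charging is shared. A device can run on energy radiated for its neighbors, so its bits may become *more* expensive when other traffic disappears. Standard analyses of online scheduling rely on the opposite behavior.

We use resource augmentation [14] to measure what it costs to overcome these challenges. An algorithm is *scalable* if an arbitrarily small increase in speed gives it a constant competitive ratio. Here speed means bandwidth and charging power together. Our contributions are as follows, with the dynamic range $D$ defined in Section III.

- We give a deterministic scalable algorithm for any number of devices with static uplink channels and initially full batteries (Theorem 1). With broadcast charging, speed $1+\varepsilon$, and batteries larger by a factor $O(\varepsilon^{-1}\log(2D/\varepsilon))$, it is $O(\varepsilon^{-6})$-competitive. It needs a lower bound on packet size, but no individual packet sizes and no traffic statistics.
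- The same theorem covers discrete rate tables, energy beamforming, and charging power that varies arbitrarily within a bounded range. The ratio is multiplied by a parameter $\chi$, and the battery factor gains a term $O(\varepsilon^{-1}\log\chi)$. For static beamforming with linear harvesting, $\chi$ is the number of antennas.
- We prove that the logarithmic battery factor is necessary (Theorem 2). At any fixed speed, an $\alpha$-competitive algorithm with $\alpha\ge2$ needs a battery factor $\Omega(\log D/\log\alpha)$. This holds for the single Gaussian link of [1] with identical packets.
- We prove that extra speed is necessary (Theorem 3). At speed 1, two identical devices force a ratio $\Omega(D^{1/4})$ whenever the battery factor is at most a small constant times $\sqrt D$.

Thus, at any fixed speed above 1 and for fixed $\chi$, the battery factor needed for a constant competitive ratio is $\Theta(\log D)$.

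Section II reviews related work, and Section III states the problem. Section IV introduces the priced wOPT rate. Section V presents and analyzes the algorithm, Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

The harvest-then-transmit network is due to Ju and Zhang [2], and Liu *et al.* [3] added energy beamforming. Both maximize throughput. Chi *et al.* [4] minimize the completion time when each device holds one block of data. Long-term control with batteries has been studied under stochastic models [5]–[7]. For example, He *et al.* [7] obtain an energy–delay trade-off for i.i.d. arrivals. These results do not compare delay with the offline optimum on every input.

Competitive guarantees are known for completion time. Besides the ratio 1.16 of [1], the ratio 2 is known for energy harvesting links [9], [10]. Average delay has been optimized offline for such links [11], [12]. Kumar *et al.* [13] classify offline problems in which one device alternates between recharging and executing a batch of jobs. We know of no published constant-factor guarantee for average packet delay under arbitrary arrivals with WPT, even on one link.

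In processor scheduling, packet delay is called flow time. Constant ratios are known for flow time *plus* energy [15], whereas a fixed energy budget rules them out [16]. Speed scaling with a rechargeable battery has been studied for jobs with deadlines [17].

The closest general framework is polytope scheduling [18]. It admits scalable algorithms under a substitutes condition [19], and constant-speed algorithms that do not know job sizes under other conditions [18], [20], [21]. In that framework, the feasible service rates do not depend on earlier decisions. With batteries they do, and Theorem 2 shows that no constant speed can make up for this.

We borrow several ideas. Favoring recent arrivals, and ranking a job by the pending weight that arrived before it, come from [22], [23]. Our analysis is a form of dual fitting [24], and [21] also argues through the payments of jobs. Exponential prices come from online routing [25], and using the battery deficit as a price is familiar from Lyapunov control [8]. Theorem 3 uses the classical method of following an early mistake with a long stream of small jobs; see, e.g., [26]. The additions here are the spending accounts, the two bidding rules, and the hindsight prices that allow stored and shared energy to be handled at speed $1+\varepsilon$. The proofs below use no external theorem.

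## III. Problem Formulation

### A. System Model

The network consists of an access point (AP) and devices $1,\dots,N$. At each instant, the AP radiates energy, or one device transmits one packet, or the network idles. Switching is free, and an interrupted packet can be resumed. The scheduler observes all arrivals, completions and battery states.

We measure the energy of device $i$ in units of what it harvests per unit time at its peak charging power. Its battery capacity $C_i>0$ is therefore also its shortest recharge time. Let $C_{\max}=\max_iC_i$.

At power $P$, device $i$ transmits at rate $R_i(P)$. We assume that $R_i$ is nondecreasing, right-continuous and not identically zero, that $R_i(0)=0$, and that $R_i(P)/P\to0$ as $P\to\infty$. Discrete rate tables satisfy these conditions. The Gaussian link of [1], with charging power $p$ and battery $E_b$, is the case
$$R(P)=\log_2(1+pP),\qquad C=E_b/p. \tag{1}$$

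To charge, the AP selects a *beam* $g$ from a nonempty compact set $\mathcal G(t)\subseteq[0,1]^N$, and each device $i$ receives power $g_i$. The set $\mathcal G(t)$ is revealed at time $t$ and changes finitely often in any bounded interval. We assume that a known $\chi\ge1$ satisfies
$$\max_{g\in\mathcal G(t)}\sum_i g_i\mu_i\ \ge\ \frac1\chi\sum_i\mu_i\qquad\text{for all }t\text{ and all }\mu\ge0. \tag{2}$$
This holds if some mixture of beams gives every device power at least $1/\chi$. There are three main examples.

1. For broadcast charging, $\mathcal G(t)=\{(1,\dots,1)\}$ and $\chi=1$.
2. With $N_t$ antennas, channel vectors $\mathbf h_i$ and linear harvesting, a unit vector $\mathbf x$ gives $g_i=|\mathbf h_i^{\mathsf H}\mathbf x|^2/\|\mathbf h_i\|^2$. Averaging over the standard basis gives (2) with $\chi=N_t$.
3. If the radiated power also varies between $1/\kappa$ of its peak and its peak, then $\chi$ is multiplied by $\kappa$.

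The *deficit* $X_i(t)$ is the energy missing from the battery of device $i$, and $X_i(0)=0$. Let $P_i(t)$ be its transmit power and $g_i(t)$ its received power, each being zero when the corresponding operation is off. Then $X_i'=P_i-g_i$, except that energy received at $X_i=0$ is lost. A schedule is feasible only if $X_i(t)\le C_i$ for all $i$ and $t$.

### B. Problem Formulation

Packets $j=1,\dots,n$ are indexed in order of arrival, with ties broken arbitrarily. Packet $j$ arrives at time $a_j\ge0$ at one device, and has size $B_j$ and weight $w_j\ge1$. It is *pending* from its arrival until its completion, and its *delay* $F_j$ is the length of that interval.

*Definition 1 (Packet Delay Minimization):* Find a feasible schedule that minimizes $\sum_jw_jF_j$. The infimum over all offline schedules is denoted by $OPT$.

We assume a known $\tau>0$ such that every packet has delay at least $\tau$ in every feasible offline schedule. A lower bound $B_{\min}$ on packet size provides one. Indeed, a packet with delay $x$ can use at most $C_i+x$ energy, and $R_i$ is sublinear. For (1), the inequality $\ln(1+y)\le\sqrt y$ and the Cauchy–Schwarz inequality show that airtime $x$ and energy $E$ carry at most
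$$\sqrt{pxE}\,/\ln2 \tag{3}$$
bits. Hence $x(C+x)\ge z:=(B_{\min}\ln2)^2/p$, and we may take
$$\tau=\min\{z/(2C),\ \sqrt{z/2}\}. \tag{4}$$

The *dynamic range* of an instance is
$$D=\Big(\sum_jw_j\Big)\Big(1+\frac{C_{\max}}\tau\Big).$$

*Definition 2:* An *$(s,K)$-algorithm* is an online algorithm with speed $s$ and initially full batteries of capacities $KC_i$. At power setting $P$, device $i$ draws power $sP$ and transmits at rate $sR_i(P)$. A beam $g$ delivers power $sg_i$. The algorithm is *$\alpha$-competitive* on a class of instances if its expected total weighted delay $ALG$ is at most $\alpha\cdot OPT$ on each of them. Here $OPT$ refers to the original network.

Speed $s$ amounts to $s$ times the bandwidth and $s$ times the charging power. It does not change the energy per bit at a given signal-to-noise ratio.

## IV. The Priced *wOPT Rate*

Suppose that airtime costs $\beta\ge0$ per unit and the energy of device $i$ costs $\lambda>0$ per unit. The least cost of a bit is
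$$c_i(\beta,\lambda)=\inf_{P:\,R_i(P)>0}\frac{\beta+\lambda P}{R_i(P)}. \tag{5}$$
Conversely, a packet that values each bit at $v\ge0$ can afford the airtime price
$$b_i(v,\lambda)=\max_{P\ge0}\ \{vR_i(P)-\lambda P\}. \tag{6}$$

*Lemma 1:* The following hold.

(a) The function $c_i$ is nondecreasing in both arguments, and $c_i(x\beta,x\lambda)=x\,c_i(\beta,\lambda)$ for $x>0$.

(b) For $\beta>0$, the infimum in (5) is attained. If $0\le\beta'<\beta$ and $0<\lambda'\le\lambda$, then $c_i(\beta',\lambda')<c_i(\beta,\lambda)$.

(c) The maximum in (6) is attained. For $\beta\ge0$, we have $b_i(v,\lambda)\le\beta$ if and only if $v\le c_i(\beta,\lambda)$. If $\beta=b_i(v,\lambda)>0$, then $v=c_i(\beta,\lambda)$.

*Proof:* Part (a) is immediate. The function $R_i(P)/(\beta+\lambda P)$ is upper semicontinuous, is positive somewhere, and tends to zero, so it has a maximizer. Evaluating (5) for $(\beta',\lambda')$ at this maximizer gives (b).

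The objective in (6) is upper semicontinuous and tends to $-\infty$, so its maximum is attained. Both inequalities in (c) say that $vR_i(P)\le\beta+\lambda P$ for all $P$. If $\beta=b_i(v,\lambda)>0$, the maximizer in (6) has $R_i(P)>0$ and gives equality. □

For $\beta>0$, let $P_i(\beta,\lambda)$ be the smallest minimizer in (5). We call the corresponding rate the *priced wOPT rate*. For the link (1), we minimize $(2^r-1+p\beta/\lambda)/r$ over the rate $r$ and obtain
$$r=\frac{\mathcal W\big((p\beta/\lambda-1)/e\big)+1}{\ln2},$$
where $\mathcal W$ is the principal branch of the Lambert function. This is the formula of [1] with $p$ replaced by $p\beta/\lambda$. The original wOPT rate is the case $\beta=\lambda$, in which a unit of airtime and a unit of charging time cost the same. It remains to choose the prices online.

## V. The Online Algorithm

### A. The Algorithm Design

Fix $0<\varepsilon\le1$ and $s=1+\varepsilon$. Set
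$$\eta=\frac\varepsilon{20},\quad L=\frac{3\chi}\eta,\quad H=\frac L{\eta^2},\quad \Gamma=\frac{2H}{\eta^2},\quad \lambda_0=\frac1{1+C_{\max}/\tau}.$$
We describe the algorithm with unrestricted deficits and bound them in Lemma 2. It has four components.

*Energy prices.* Device $i$ keeps an integer *level* $\ell_i$, initially 0. The level rises by one when $X_i$ reaches $(\ell_i+1)C_i$. A positive level falls by one when $X_i$ reaches $(\ell_i-1)C_i$. The energy price and its surcharge are
$$\lambda_i=\lambda_0(1+\eta)^{\ell_i},\qquad \mu_i=\lambda_i-\lambda_0.$$

*Ranks.* A pending packet $j$ of device $i$ is *young* while its age is less than $C_i$, and *old* afterwards. Its *effective weight* is $Hw_j$ while it is young and $w_j$ while it is old. Let $W(t)$ be the total effective weight of the pending packets in the network.

The *rank* $\rho_j(t)$ is the total effective weight of the pending packets of index at most $j$, over all devices. Thus $\rho_j(t)\le W(t)$, and $\rho_j$ never increases after $a_j$.

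*Values.* For pending packets $k\le j$ of device $i$, let $w_t[k,j]$ be the total weight of the pending packets of that device with indices in $[k,j]$. An old packet $j$ of device $i$ values each bit at
$$v_j(t)=\max_k\ c_i\big(\rho_k(t),\,L\,w_t[k,j]\big), \tag{7}$$
where $k\le j$ ranges over the pending packets of device $i$. In effect, the packets from $k$ to $j$ jointly offer $L$ times their weight for a unit of energy.

*Accounts.* Each packet has an account of artificial money. It receives an *allowance* of $\Gamma w_j\tau$ at each of the ages $0,\tau,2\tau,\dots$ while it is pending. A pending packet is *solvent* if its balance is positive, and *insolvent* otherwise.

---

**Algorithm 1** Auction-wOPT

At time 0 and after each event, update the levels, ranks, values and accounts. Then do the following.

1. The AP bids $\max_{g\in\mathcal G(t)}\sum_ig_i\mu_i$.
2. Each solvent young packet $j$ bids $\rho_j$.
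3. Each solvent old packet $j$, of device $i$, bids $b_i(v_j,\lambda_i)$.
4. Let $\beta$ be the highest bid. Ties go to the AP, and otherwise to the smallest index.
5. If the AP wins, it radiates a maximizing beam until the next event.
6. If a packet of device $i$ wins, it is sent at setting $P=P_i(\beta,\lambda_i)$ until the next event. Its account is debited at rate $s(\beta+\lambda_iP)$.

The *events* are arrivals, completions, packets becoming old, allowances, accounts reaching zero, level changes, and changes of $\mathcal G(t)$.

---

A winning packet has a positive bid, so Step 6 is defined. By Lemma 1, it pays $c_i(\rho_j,\lambda_i)$ per bit if it is young and $v_j$ per bit if it is old. The algorithm never uses the size of a packet.

*Theorem 1:* In the model of Section III, let $0<\varepsilon\le1$ and $\eta=\varepsilon/20$, and suppose that
$$K\ \ge\ 1+\frac{\ln(9\chi^2D/\eta^4)}{\ln(1+\eta)}.$$
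Then Auction-wOPT is a feasible $(1+\varepsilon,K)$-algorithm on all instances of dynamic range at most $D$, and on each of them
$$ALG\le 7\chi\,\eta^{-6}\cdot OPT.$$

The required factor is $K=O(\varepsilon^{-1}\log(2\chi D/\varepsilon))$. The algorithm itself does not need to know $D$.

### B. Competitive Analysis

The analysis follows the money. We first show that total spending is at least the weighted delay of the algorithm. We then define prices in hindsight and bill an arbitrary offline schedule at these prices. Its bill is less than the total spending by a fixed fraction, up to a multiple of its own weighted delay. On the other hand, each packet spends at most its offline bill plus a multiple of its weighted offline delay. These two facts bound the spending.

All states at time $t$ are taken after the events at $t$ have been processed. Integrals are over $[0,\infty)$ unless stated otherwise. Let $\beta(t)$ be the winning bid and $I(t)$ the total effective weight of the insolvent packets.

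*Lemma 2:* A packet of device $i$ can win only if $\lambda_i<LW$. Consequently, $X_i\le KC_i$ at all times, with $K$ as in Theorem 1.

*Proof:* Suppose that device $i$ has a pending packet and that $\lambda_i\ge LW$. Its young packets bid at most $W$. Its old packets have $v_j\le c_i(W,LW)\le c_i(W,\lambda_i)$, so they also bid at most $W$ by Lemma 1(c). Since $\lambda_0\le1\le W$, inequality (2) shows that the AP bids at least
$$\mu_i/\chi\ge(L-1)W/\chi\ge W.$$
The AP wins ties, so no packet of device $i$ wins.

The deficit therefore grows only while $(1+\eta)^{\ell_i}<LW/\lambda_0\le LHD$. At level $\ell_i$ it is at most $(\ell_i+1)C_i$. The claim follows from $LH=9\chi^2/\eta^4$. □

The next lemma says that airtime is sold at a high price unless many packets are insolvent.

*Lemma 3:* At every time,
$$W\le\frac\beta{1-\eta}+\frac2\eta I.$$

*Proof:* We may assume that $\beta<(1-\eta)W$. Call a pending packet *recent* if its rank is at least $(1-\eta)W$. The other pending packets form a prefix of effective weight less than $(1-\eta)W$. The recent packets thus have effective weight more than $\eta W$. None of them is both young and solvent, because such a packet would bid more than $\beta$.

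Let $f_i$ be the weight of the recent, old, solvent packets of device $i$. If $f_i>0$, let $k$ and $j$ be the first and last of these packets. Packet $j$ bids at most $\beta$, so Lemma 1(c) and (7) give
$$c_i(\beta,\lambda_i)\ge v_j\ge c_i(\rho_k,Lf_i).$$
Since $\rho_k>\beta$, Lemma 1(b) forces $\lambda_i>Lf_i$. As $\lambda_0\le1\le f_i$, we obtain $\mu_i\ge(L-1)f_i$. This also holds when $f_i=0$. By (2),
$$W>\beta\ge\frac{L-1}\chi\sum_if_i\ge\frac2\eta\sum_if_i.$$
Hence the solvent recent packets have effective weight less than $\eta W/2$. The remaining recent packets are insolvent, so $I\ge\eta W/2$. □

*Lemma 4:* Only finitely many events occur in any bounded interval. Every packet completes, total spending is finite, and all levels eventually return to 0 and stay there.

*Proof:* See Appendix A. □

Let $S_j$ be the total spending of packet $j$, and let $S=\sum_jS_j$. By age $x$, a pending packet has received more than $\Gamma w_jx$ and at most $\Gamma w_j(x+\tau)$. In particular,
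$$j\text{ is insolvent at time }t\ \Longrightarrow\ t-a_j<\frac{S_j}{\Gamma w_j}. \tag{8}$$
Effective weights are at most $Hw_j$, so
$$\frac2\eta\int I\,dt\le\frac2\eta\cdot\frac{HS}\Gamma=\eta S. \tag{9}$$

Let $V_i$ be the sum of the upward jumps of $\lambda_i$. By Lemma 4, it is also the sum of the downward jumps.

*Lemma 5:* We have
$$\sum_iC_iV_i\le\eta S\qquad\text{and}\qquad s\int\beta\,dt\le(1+\eta)S.$$

*Proof:* Each payment has an airtime part, at rate $s\beta$, and an energy part, at rate $s\lambda_iP$. Let $E_i$ be the total of the energy parts paid at device $i$.

Divide time into *stays* of device $i$ at one level. A stay at level $\ell$ begins with deficit $\ell C_i$. If it ends with a rise, the device consumed at least $C_i$ during the stay at price $\lambda_i$, and the jump is $\eta\lambda_i$. Summing over these stays gives $C_iV_i\le\eta E_i$, which proves the first claim.

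Now weight all energy received by device $i$ by the current surcharge $\mu_i$. Stays at level 0 contribute nothing. At a positive level no energy is lost. The energy received then equals the energy consumed plus $C_i$ if the stay ends with a fall, and minus $C_i$ if it ends with a rise. Pair each fall from $\ell+1$ to $\ell$ with a rise from $\ell$ to $\ell+1$. The surcharges of the two stays differ by the size of that jump. The weighted energy received is therefore at most
$$E_i+C_iV_i\le(1+\eta)E_i.$$

The sum of these weighted energies over all devices equals the integral of $s\beta$ over the charging times. The integral of $s\beta$ over the sending times is the total of the airtime parts. Adding the two proves the second claim. □

Recall that $s=1+20\eta$. For $0<\eta\le1/20$,
$$(1-8\eta)(1-\eta)(1+20\eta)=1+11\eta-172\eta^2+160\eta^3\ge1+\eta.$$
Lemma 5 therefore gives
$$\frac1{1-\eta}\int\beta\,dt\le(1-8\eta)S. \tag{10}$$
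Together with Lemma 3 and (9), this yields
$$ALG\le\int W\,dt\le S. \tag{11}$$

We now define the hindsight prices. They are used only in the proof.

Call a packet *long* if it ever becomes old. For a long packet $j$ of device $i$, let $U_j$ be the interval that starts at $a_j$ and has length
$$\max\{C_i,\ S_j/(\Gamma w_j)\}.$$
By (8), it contains every time at which $j$ is young or insolvent. Let $\omega_i(t)$ be the total weight of the long packets $j$ of device $i$ with $t\in U_j$. Let $A_i(t)$ be the sum of the upward jumps of $\lambda_i$ in $(t,t+C_i]$. Define
$$\varphi_i=A_i+\frac L\eta\,\omega_i,\qquad \hat\lambda_i=\frac{\lambda_i}{1-\eta}+\varphi_i,\qquad \hat\beta=\frac\beta{1-\eta}+\frac2\eta I+\sum_i\varphi_i.$$
Lemma 3 gives $\hat\beta\ge W$ at all times.

The key property is that no packet ever pays more than the hindsight price at an earlier moment of its life.

*Lemma 6:* Suppose that packet $j$ of device $i$ pays $\pi$ per bit at time $t'$. Then
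$$\pi\le c_i\big(\hat\beta(t),\hat\lambda_i(t)\big)\qquad\text{for every }t\in[a_j,t'].$$

*Proof:* Suppose first that $j$ is young at $t'$. Then $t'-t<C_i$, so
$$\lambda_i(t')\le\lambda_i(t)+A_i(t)\le\hat\lambda_i(t).$$
Also $\rho_j(t')\le\rho_j(t)\le W(t)\le\hat\beta(t)$. The claim follows because $\pi=c_i(\rho_j(t'),\lambda_i(t'))$.

Now suppose that $j$ is old at $t'$, and let $k$ attain the maximum in (7) at that time. Let $Q$ be the set of packets of device $i$ that are pending at $t'$ and have indices in $[k,j]$. Writing $w(Q)$ for its weight, we have
$$\pi=c_i\big(\rho_k(t'),Lw(Q)\big).$$
Every packet in $Q$ arrived no later than $j$. It is therefore long, and it is pending at $t$. Let $Q'\subseteq Q$ consist of those packets that are old and solvent at $t$.

*Case 1:* $w(Q')\ge(1-\eta)w(Q)$. Let $j'$ be the last packet of $Q'$. Then $w_t[k,j']\ge w(Q')$ and $\rho_k(t)\ge\rho_k(t')$. By (7) and Lemma 1(a),
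$$v_{j'}(t)\ge c_i\big(\rho_k(t),Lw(Q')\big)\ge(1-\eta)\pi.$$
Packet $j'$ bids at time $t$, so Lemma 1(c) gives $v_{j'}(t)\le c_i(\beta(t),\lambda_i(t))$. Dividing by $1-\eta$ and using Lemma 1(a) proves the claim.

*Case 2:* $w(Q')<(1-\eta)w(Q)$. Every packet in $Q\setminus Q'$ is long, and is young or insolvent at $t$. Hence $\omega_i(t)\ge\eta\,w(Q)$, which gives $\hat\lambda_i(t)\ge Lw(Q)$. Also $\hat\beta(t)\ge W(t)\ge\rho_k(t)\ge\rho_k(t')$. The claim follows by monotonicity. □

Fix any feasible offline schedule with finite delays $F_j^*$, and put $F^*=\sum_jw_jF_j^*$. Denote its powers, beams and deficits by $P_i^*$, $g^*$ and $X_i^*$. For a packet $j$ of device $i$, define its *bill* $\Pi_j$ as the integral of $\hat\beta+\hat\lambda_iP_i^*$ over the times at which this schedule sends $j$.

*Lemma 7:* We have
$$\sum_j\Pi_j\le(1-1.9\eta)S+2F^*.$$

*Proof:* Put $\hat\mu_i=\mu_i/(1-\eta)+\varphi_i$, so that $\hat\lambda_i\le\hat\mu_i+2\lambda_0$. We bound the contributions of the two terms separately.

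The offline schedule spends at most $C_i+F_j^*\le F_j^*/\lambda_0$ energy on a packet $j$ of device $i$. The term $2\lambda_0$ thus contributes at most $2F^*$ to the bills.

For a step function $f$, let $\Delta(f)$ be the sum of its downward jumps. Each $\hat\mu_i$ is a nonnegative step function that eventually vanishes. Almost everywhere, $P_i^*\le(X_i^*)'+g_i^*$. Integrating by parts and using $0\le X_i^*\le C_i$, we get
$$\int\hat\mu_iP_i^*\,dt\le C_i\Delta(\hat\mu_i)+\int\hat\mu_ig_i^*\,dt.$$
Whenever the offline schedule charges, its beam is also available to the online AP. Hence $\sum_i\mu_ig_i^*\le\beta$. Since $g_i^*\le1$, it follows that $\sum_i\hat\mu_ig_i^*\le\hat\beta$. The offline charging and sending times are disjoint, so
$$\sum_j\Pi_j\le\int\hat\beta\,dt+\sum_iC_i\Delta(\hat\mu_i)+2F^*. \tag{12}$$

It remains to bound the corrections $\varphi_i$. Each upward jump of $\lambda_i$ contributes to $A_i$ during a single interval of length at most $C_i$. Hence
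$$\int A_i\,dt\le C_iV_i,\qquad\Delta(A_i)\le V_i.$$
Each interval $U_j$ of device $i$ has length at least $C_i$, so $C_i\Delta(\omega_i)\le\int\omega_i\,dt$. Thus both $\sum_i\int\varphi_i\,dt$ and $\sum_iC_i\Delta(\varphi_i)$ are at most
$$Z:=\sum_iC_iV_i+\frac L\eta\sum_i\int\omega_i\,dt.$$

A long packet $j$ of device $i$ contributes at most $w_jC_i+S_j/\Gamma$ to $\int\omega_i\,dt$. While young, it contributes $Hw_jC_i$ to $\int W\,dt$. By Lemma 5 and (11),
$$Z\le\eta S+\frac L\eta\Big(\frac SH+\frac S\Gamma\Big)=\Big(2\eta+\frac{\eta^3}2\Big)S\le2.01\,\eta S.$$

Now (9) and (10) give
$$\int\hat\beta\,dt\le(1-7\eta)S+Z,$$
and Lemma 5 gives
$$\sum_iC_i\Delta(\hat\mu_i)\le\frac{\eta S}{1-\eta}+Z\le1.06\,\eta S+Z.$$
Substituting into (12) proves the lemma, since $7-1.06-4.02>1.9$. □

*Proof of Theorem 1:* Feasibility follows from Lemmas 2 and 4.

Consider a packet $j$ of device $i$. By time $a_j+F_j^*$, it has spent at most
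$$\Gamma w_j(F_j^*+\tau)\le2\Gamma w_jF_j^*.$$
Let $\pi$ be the highest price per bit that it pays after that time, with $\pi=0$ if it pays nothing more. Its later spending is at most $\pi B_j$. By Lemma 6 and (5), whenever the offline schedule sends $j$,
$$\hat\beta+\hat\lambda_iP_i^*\ge\pi R_i(P_i^*).$$
Integration gives $\Pi_j\ge\pi B_j$. Hence
$$S_j\le2\Gamma w_jF_j^*+\Pi_j.$$

Summing over $j$ and applying Lemma 7, we obtain $1.9\,\eta S\le(2\Gamma+2)F^*$. Since $\Gamma=6\chi/\eta^5$, inequality (11) gives
$$ALG\le S\le7\chi\,\eta^{-6}F^*.$$
Taking the infimum over offline schedules completes the proof. □

The total weight enters only through Lemma 2. In the bound on $K$, it can therefore be replaced by the largest total weight that is ever pending under the algorithm.

## VI. Lower Bounds

Both lower bounds use the Gaussian rate (1), broadcast charging and unit weights, with $\tau$ given by (4). They hold for randomized algorithms that learn the size of each packet on arrival. The hard instances do not depend on the random choices of the algorithm.

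### A. Larger Batteries Are Necessary

The idea is to present traffic in stages, each much more costly to delay than all earlier ones together. If the traffic stops after some stage, the offline scheduler has saved its whole battery for that stage. The online scheduler must be ready to hurry in every stage.

*Theorem 2:* For every $p>0$ and $s\ge1$, there is a constant $\gamma>0$ with the following property. For all $K\ge1$ and $\alpha\ge2$, there is a single-device network in which every $(s,K)$-algorithm has ratio greater than $\alpha$ on some instance with one-bit packets and dynamic range at most $\alpha^{\gamma K}$.

*Proof:* See Appendix B. □

Hence a guarantee of ratio $\alpha$ for all battery sizes and all instances of dynamic range at most $D$ requires
$$K>\frac{\ln D}{\gamma\ln\alpha}.$$
For fixed $\varepsilon$ and $\chi$, this matches Theorem 1 up to a constant factor. Taking $s=K=1$ shows that no online rule, including the fixed wOPT rate, has a constant ratio for average delay on the link of [1] with unaugmented, initially full batteries.

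### B. Extra Speed Is Necessary

Serving two devices together uses charging time efficiently, but it may delay urgent packets. At speed 1, a scheduler that gives up this efficiency may never recover the loss.

*Theorem 3:* For every $p>0$, there are a network of two identical devices and constants $\gamma_1,\gamma_2>0$ with the following property. For every integer $m\ge1$ and every $K$ with $1\le K\le\gamma_1m^2$, every $(1,K)$-algorithm has ratio at least $\gamma_2m$ on some instance of dynamic range $O(m^4)$.

*Proof:* See Appendix C. □

## VII. Conclusions

We have determined, in order of growth, the extra resources needed for constant-competitive average packet delay in a wireless powered network with static uplinks, initially full batteries and bounded $\chi$. Any fixed speed above 1 suffices together with a battery factor $\Theta(\log D)$, and neither requirement can be dropped. The wOPT rate remains the transmission rule, once it is evaluated at the current prices of airtime and energy.

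The constants in Theorem 1 are large and have not been optimized, so the result is a statement about growth rates. We have not shown that the dependence on $\varepsilon$ or $\chi$ is tight. The best ratio for battery factors below $\log D$ also remains open, as do fading uplinks and switching overheads.

## Appendix

### A. Proof of Lemma 4

Lemmas 2 and 3 use only the current state, so they hold for as long as the algorithm is defined. The levels are bounded by Lemma 2, and there are finitely many packets. Ranks, values, packet bids, power settings and prices per bit therefore range over finite sets.

In particular, deficits change at bounded speed. Successive level changes of device $i$ require its deficit to move by $C_i$, so there are finitely many in a bounded interval. An account reaches zero at most once per allowance. All other kinds of event are clearly finite in number in a bounded interval. The algorithm is thus defined for all time.

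Prices per bit are bounded, so $S$ is finite. The total energy consumed is at most $S/\lambda_0$.

Next we show that $\int\beta\,dt$ is finite. The sending times contribute at most $S/s$. The charging times contribute $1/s$ times the received energy weighted by the surcharges. A positive surcharge implies that no energy is lost, and the energy that a battery absorbs is at most the energy drawn from it. Since surcharges are bounded, this contribution is finite too.

Inequalities (8) and (9) use only the rules for the accounts. Lemma 3 now gives $\int W\,dt<\infty$, so every packet completes. After the last completion, no level rises. As long as some level is positive, (2) gives $\beta\ge\eta\lambda_0/\chi$. Since $\int\beta\,dt$ is finite, all levels reach 0. □

### B. Proof of Theorem 2

Let $\psi(r)=(2^r-1)/p$ be the power needed for rate $r$, and let $u=2/R(1)$. At power 1, a one-bit packet can be sent and its energy restored in total time $u$. Choose $h\ge1/u$ such that
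$$\psi\big(h/(4s)\big)\ge4uh.$$
The constants $u$ and $h$ depend only on $p$ and $s$. Let $M$ be the smallest even integer greater than $48hu\alpha$, and set
$$m=\Big\lfloor\frac{K\psi(h)}{hsu}\Big\rfloor+1,\qquad \nu=M^m,\qquad C=\frac{\nu\,\psi(h)}h.$$
Note that $C\ge4u\nu$.

*The instances.* There are $m$ consecutive stages, each of duration $u\nu$ and each containing $\nu$ packets. Stage $k$ consists of $\nu/M^k$ *periods* of length $uM^k$. The first $M^k/h$ time units of a period form its *window*. In each window, $M$ batches of $M^{k-1}$ packets arrive, starting at the beginning of the window and spaced $M^{k-1}/h$ apart. Let $\sigma_k$ be the instance consisting of the first $k$ stages.

*Offline cost.* On $\sigma_k$, serve every stage $l<k$ by sending one packet at power 1 and recharging, once every $u$ time units. Each packet is available when needed because $u\ge1/h$. It finishes within its own period, and the battery is full at the end of the stage. Such a stage costs at most $u\nu M^l$.

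In stage $k$, transmit at rate $h$ throughout every window. This uses energy exactly $C$, and each packet has delay at most $M^{k-1}/h$. Therefore
$$OPT(\sigma_k)\le\frac{\nu M^{k-1}}h+u\nu\sum_{l<k}M^l\le3u\nu M^{k-1}. \tag{13}$$

*Online cost.* Run an $(s,K)$-algorithm on $\sigma_m$. Call a period of stage $k$ *hurried* if at least $M^k/4$ bits are sent in its window. At speed $s$, rate $r$ requires power $s\psi(r/s)$, which is convex in $r$. By Jensen's inequality, a hurried period consumes energy at least
$$\frac{M^k}h\,s\,\psi\big(h/(4s)\big)\ge4suM^k.$$

Suppose that in every stage the expected fraction of hurried periods is at least $1/2$. The expected consumption during the $m$ stages is then at least $2msu\nu$. The available energy is at most $KC+msu\nu$. This gives $msu\nu\le KC$, contrary to the choice of $m$.

Hence, in some stage $k$, the expected fraction of unhurried periods exceeds $1/2$. The same holds on $\sigma_k$, because the two instances agree until that stage ends.

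In an unhurried period, $M^k/2$ packets arrive in the first half of the window. At least $M^k/4$ of them are still pending at the end of the window. Their total delay is at least $M^{2k}/(8h)$. Thus
$$ALG(\sigma_k)\ge\frac\nu{2M^k}\cdot\frac{M^{2k}}{8h}=\frac{\nu M^k}{16h}.$$
By (13), the ratio is at least $M/(48hu)>\alpha$.

*Dynamic range.* There are at most $m\nu\le\nu^2$ packets, and (4) gives $1+C/\tau=O(\nu^2)$. The dynamic range is therefore $O(M^{4m})$. We have $m=O(K)$ and $\ln M=O(\ln\alpha)$, with constants depending only on $p$ and $s$. Since $K\ln\alpha\ge\ln2$, the range is at most $\alpha^{\gamma K}$ for a suitable $\gamma$. □

### C. Proof of Theorem 3

Let $q>0$ minimize $(1+P)/R(P)$. Let $r_s=R(q)$ be the wOPT rate, and put $\theta=1+q$. Give both devices capacity $q$. Call $r_s$ bits a *block*. A block can be sent in time 1 and its energy restored in time $q$.

By the choice of $q$, we have $R(P)\le r_s(1+P)/\theta$ for all $P$. A device therefore sends at most $(\text{airtime}+\text{energy used})/\theta$ blocks. Consider an interval of length $x$ during which the other device transmits for time $y$. The device's energy use is at most $Kq$ plus the charging time. Its airtime and the charging time add up to at most $x-y$. Hence, under a $(1,K)$-algorithm, it sends at most
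$$\frac{x-y+Kq}\theta\quad\text{blocks}. \tag{14}$$

Choose $\delta\in(0,1]$, depending only on $p$, such that
$$\delta\le\frac q2\qquad\text{and}\qquad\frac{\sqrt{2p\theta\delta}}{r_s\ln2}\le\frac q{4\theta}.$$
Set $\gamma_1=\delta/(2q)$ and $T=m^2$, so that $Kq\le\delta T/2$. Put $t_1=\theta T$ and $t_2=t_1+T$.

*The instances.* In $\sigma_1$, device 1 receives $m$ packets of $m$ blocks each at time 0. Device 2 receives a one-block packet at each of the times $0,\theta,\dots,(T-1)\theta$.

The instance $\sigma_2$ consists of $\sigma_1$ followed by $m^4$ one-block packets at device 1, arriving at times $t_2,t_2+\theta,\dots$. Both instances have dynamic range $O(m^4)$.

*Offline cost.* On $\sigma_1$, send each packet of device 2 on arrival and recharge. Then serve device 1, finishing by $2t_1$. This gives
$$OPT(\sigma_1)\le T+2mt_1\le3\theta m^3.$$

On $\sigma_2$, repeat the following cycle $T$ times: send one block from each device, then recharge both together. A cycle lasts $\theta+1$, so the packets of device 2 are available when needed. At time $t_2$, all packets of $\sigma_1$ are complete and both batteries are full. Each later packet can be sent on arrival. Hence
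$$OPT(\sigma_2)\le(T+m)t_2+m^4\le(2\theta+3)m^4.$$

*Online cost.* Let $y$ be the airtime that the algorithm gives to device 1 before $t_1$. Its distribution is the same on both instances.

*Case 1:* $y\ge\delta T$ with probability at least $1/2$. On this event, (14) shows that at least $\delta T/(2\theta)$ packets of device 2 are pending at $t_1$. Their ages are distinct positive multiples of $\theta$, so their total delay is at least $\delta^2T^2/(8\theta)$. The ratio on $\sigma_1$ is at least $\delta^2m/(48\theta^2)$.

*Case 2:* $y<\delta T$ with probability at least $1/2$. Consider this event on $\sigma_2$. Before $t_1$, device 1 uses energy at most $t_1+Kq\le2\theta T$. By (3) and the choice of $\delta$, it sends at most $qT/(4\theta)$ blocks in that time.

Let $0\le x<\theta m^4$. By time $t_2+x$, at least $T+x/\theta$ blocks have arrived at device 1. By (14) and $Kq\le qT/4$, its backlog at that time is at least
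$$T+\frac x\theta-\frac{qT}{4\theta}-\frac{T+x+Kq}\theta\ \ge\ \frac{qT}{2\theta}.$$
No packet has more than $m$ blocks. Thus at least $qm/(2\theta)$ packets are pending throughout an interval of length $\theta m^4$, which costs at least $qm^5/2$. The ratio on $\sigma_2$ is at least $qm/(4(2\theta+3))$.

One of the two cases holds. Taking $\gamma_2$ to be the smaller of the two coefficients of $m$ completes the proof. □

## References

[1] F. Shan, J. Luo, W. Wu, and X. Shen, "Delay minimization for data transmission in wireless power transfer systems," *IEEE J. Sel. Areas Commun.*, 2019, doi: 10.1109/JSAC.2018.2872395.

[2] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, pp. 418–428, 2014.

[3] L. Liu, R. Zhang, and K.-C. Chua, "Multi-antenna wireless powered communication with energy beamforming," *IEEE Trans. Commun.*, vol. 62, no. 12, pp. 4349–4361, 2014.

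[4] K. Chi, Y.-H. Zhu, Y. Li, L. Huang, and M. Xia, "Minimization of transmission completion time in wireless powered communication networks," *IEEE Internet Things J.*, vol. 4, no. 5, pp. 1671–1683, 2017.

[5] A. Biason and M. Zorzi, "Battery-powered devices in WPCNs," arXiv:1601.06847, 2016.

[6] M. Movahednasab, B. Makki, N. Omidvar, M. R. Pakravan, T. Svensson, and M. Zorzi, "An energy-efficient controller for wirelessly-powered communication networks," arXiv:1905.05958, 2019.

[7] X. He, C. You, Y. Yang, Z. Chen, Y. Shen, T. Q. S. Quek, and Y. Gao, "Energy-efficient online scheduling for wireless powered mobile edge computing networks," arXiv:2603.07984, 2026.

[8] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, 2013.

[9] R. Vaze, "Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system," arXiv:1112.5557, 2011.

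[10] M. Rezaee, M. Mirmohseni, and M. R. Aref, "On optimal online algorithms for energy harvesting systems with continuous energy and data arrivals," arXiv:1701.05392, 2017.

[11] A. Arafa, T. Tong, M. Fu, S. Ulukus, and W. Chen, "Delay minimal policies in energy harvesting communication systems," *IEEE Trans. Commun.*, vol. 66, no. 7, pp. 2918–2930, 2018.

[12] Y. Cong and X. Zhou, "Offline delay-optimal transmission for energy harvesting nodes," arXiv:1607.07508, 2016.

[13] R. Kumar, N. Nasiri, J. Paul, and S. Gopalakrishnan, "Job scheduling with battery recharging constraints," arXiv:2610.02447, 2026.

[14] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, no. 4, 2000.

[15] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM Trans. Algorithms*, vol. 9, no. 2, 2013.

[16] N. Bansal, K. Pruhs, and C. Stein, "Speed scaling for weighted flow time," *SIAM J. Comput.*, vol. 39, no. 4, 2009.

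[17] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with a solar cell," *Theor. Comput. Sci.*, vol. 410, no. 45, 2009.

[18] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, vol. 65, no. 1, 2018.

[19] Q. Chen, S. Im, and A. Petety, "Online scheduling via gradient descent for weighted flow time minimization," arXiv:2409.03020, 2024.

[20] S. Jäger, A. Lindermayr, and B. Zondervan, "Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling," arXiv:2610.32545, 2026.

[21] "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[22] J. Edmonds and K. Pruhs, "Scalably scheduling processes with arbitrary speedup curves," *ACM Trans. Algorithms*, vol. 8, no. 3, 2012.

[23] S. Im, J. Kulkarni, K. Munagala, and K. Pruhs, "SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors," in *Proc. IEEE FOCS*, 2014.

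[24] S. Anand, N. Garg, and A. Kumar, "Resource augmentation for weighted flow-time explained by dual fitting," in *Proc. ACM-SIAM SODA*, 2012, pp. 1228–1241.

[25] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. IEEE FOCS*, 1993.

[26] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theor. Comput. Sci.*, vol. 130, no. 1, 1994.
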